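# Matrix-Based Rényi's Entropy on Windows of Every Length: A Phase Transition at Order Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The matrix-based Rényi's entropy (MBRE) of sequential data is usually tracked on sliding windows of one length, chosen in advance. We ask how much more it costs to know it on windows of every length. Fix an order $\alpha>0$, $\alpha\neq1$, and consider $N$ samples, all windows of length at least $n$, and additive error $\epsilon$. We count the bits needed to store the answers and the windows whose entropy must be evaluated to finite precision. Up to logarithmic factors, and for $N\gg n\gg1/\epsilon$, one length has worst-case cost $(N/n)\epsilon^{-1}$ in both measures. For $\alpha\le2$, all lengths together cost no more. For $\alpha>2$ and arbitrary positive semidefinite kernels, they cost $(N/n)\epsilon^{-4\alpha/(3\alpha+2)}$ bits and $(N/n)\epsilon^{-2}$ evaluations, and both exponents are optimal. For Gaussian kernels on multivariate data, the evaluation exponent is 1 at integer orders and 2 at every noninteger order above two. The Gaussian storage exponent at those noninteger orders is left open. The main tool is a Littlewood-type inequality for mixed differences of traces of matrix powers.

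***Index Terms*—** Littlewood's inequality, matrix-based Rényi's entropy (MBRE), sliding windows, supermodularity.

## I. Introduction

The MBRE [1] measures the information in a sample through the spectrum of its kernel matrix. Dong, Gong, Chen, and Li [2] approximate it on sliding windows and use the resulting curve to detect faults. Their method builds on dynamic trace estimation [3], which has been refined in [4], [5]. These methods follow a single sequence of matrices, which here means a single window length.

The duration of an event is rarely known beforehand, and segmentation compares windows of many lengths. It is therefore natural to move both endpoints independently, so that the entropy curve becomes a two-dimensional *entropy map*. Does the map contain substantially more information than one curve? How many of its values must be computed before the rest can be inferred?

We have not found these questions in the literature. The best general bound we know comes from smooth histograms [6]. Krauthgamer and Sapir [7] proved that Schatten norms are smooth, and applying this to both endpoints gives a table of $\tilde O((N/n)\epsilon^{-2\max(1,\alpha)})$ values. Persistent matrix sketches [8] grow with the feature dimension, and the range entropy structures of [9] concern discrete labels.

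Table I gives our answer. Each entry is the exponent $e$ in a worst-case cost of $(N/n)\epsilon^{-e}$, up to logarithmic factors, under the parameter conditions of Theorems 2–5.

**TABLE I. Exponents for windows of every length**

| Order | Kernel class | Bits | Evaluations |
|---|---|---|---|
| $\alpha\le2$ | positive semidefinite, or Gaussian | 1 | 1 |
| $\alpha>2$ | positive semidefinite | $\frac{4\alpha}{3\alpha+2}$ | 2 |
| integer $\alpha>2$ | infinitely divisible, or Gaussian | 1 | 1 |
| noninteger $\alpha>2$ | infinitely divisible, or Gaussian | open, in $[1,\frac{4\alpha}{3\alpha+2}]$ | 2 |

The contributions are as follows.

1) We prove a mixed-norm inequality for $\operatorname{tr}C^\alpha$ along two increasing chains of matrices, for every real $\alpha>2$. It replaces supermodularity, which fails in this range.
2) We derive deterministic summaries and evaluation schemes. At $\alpha=3$, the order used for fault detection in [2], the exponent 6 obtained from [7] drops to $12/11$ for storage and 2 for evaluations. For Gaussian kernels both drop to 1.
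3) We prove matching lower bounds for the seven settled entries of Table I. They hold for randomized algorithms.

The entries equal to 1 combine known ideas. In those cases the underlying set function is submodular or supermodular [10], [11]; see [12] for a recent application. The map is then built from bivariate distribution functions, whose economical approximation is studied in [13], [14]. The main results are the other entries.

## II. Preliminaries

*Definition 1 [1]:* Let $\kappa$ be a positive semidefinite (PSD) kernel with positive diagonal. For samples $x_1,\dots,x_N$, put
$$K_{ij}=\frac{\kappa(x_i,x_j)}{\sqrt{\kappa(x_i,x_i)\kappa(x_j,x_j)}}.$$
For an index set $I$ with principal submatrix $K_I$, define
$$F(I)=\operatorname{tr}K_I^\alpha,\qquad S_\alpha(I)=\frac{\log F(I)-\alpha\log|I|}{1-\alpha}.$$

In [1] the kernel is also infinitely divisible, and hence nonnegative. The Gaussian kernel is the standard example. We treat both classes, since [2] also uses polynomial kernels.

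Write $K$ as the Gram matrix of unit vectors $\phi_i\in\mathbb R^N$. Then
$$F(I)=\operatorname{tr}\Big(\sum_{i\in I}\phi_i\phi_i^\top\Big)^\alpha. \tag{1}$$
The function $F$ is increasing and $F(\emptyset)=0$. For nonempty $I$, the value $F(I)$ lies between $|I|$ and $|I|^\alpha$.

*Problem 1 (Entropy Map):* A window is a set of consecutive indexes. Given $2\le n\le N$ and $\epsilon\in(0,1)$, produce a summary from which $S_\alpha(I)$ can be recovered within $\epsilon$, without the data, for every window with $|I|\ge n$.

One cost is the length of the summary in bits. The other is the number of adaptive *evaluations*, when these are the only access to the data. An evaluation takes a window of any length and returns its entropy with an arbitrary error of at most $\eta$. It models a call to any static MBRE routine.

Our error criterion implies the relative criterion of [2] wherever $S_\alpha\ge1$. Conversely, relative error $\epsilon/\log N$ implies ours. Constants may depend on $\alpha$, the letter $c$ denotes a small positive constant, and $\tilde O$ hides powers of $\log(N/\epsilon)$.

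*Lemma 1 [10, Cor. 2 and Lemma 4]:* The set function $F$ is submodular for $\alpha<1$ and supermodular for $1<\alpha\le2$. If $K$ has nonnegative entries, it is also supermodular for every integer $\alpha\ge2$.

We call the cases covered by Lemma 1 *regular*.

## III. Approximating MBRE on All Windows

### A. Mixed Differences

Fix a position $t$ and let $f(a,b)=F((t-a,t+b])$. A *box* is a range $[0,a^*]\times[0,b^*]$ of such pairs, together with a rescaling $g$ of $f$ that satisfies $0\le g\le1$ there.

*Lemma 2:* There are $O((N/n)\log N)$ boxes such that approximating $g$ within $c\epsilon$ on each of them solves Problem 1. Each box can be found with $O(\log N)$ evaluations of precision $\eta\le c$.

We pad the sides of a box to powers of two with zero feature vectors. The *mixed difference* on $R=(a,a']\times(b,b']$ is
$$\Delta_R=g(a',b')-g(a,b')-g(a',b)+g(a,b).$$
A prefix $(0,a]$ is a disjoint union of dyadic intervals of distinct lengths. Hence
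$$g(a,b)=g(a,0)+g(0,b)+\sum_R\Delta_R, \tag{2}$$
where the sum has $O(\log^2N)$ dyadic rectangles. In the regular cases all $\Delta_R$ have one sign, so few can be large. The next theorem controls them in general.

*Theorem 1:* Let $\alpha>2$, and set
$$r=\frac{2\alpha}{\alpha+2},\qquad\gamma=\frac{4\alpha}{3\alpha+2}.$$
Let $C_0,D_1,\dots,D_M,E_1,\dots,E_M$ be real PSD $d\times d$ matrices. Define
$$C_{ij}=C_0+\sum_{a\le i}D_a+\sum_{b\le j}E_b,$$
$$\Delta_{ij}=\operatorname{tr}\big(C_{ij}^\alpha-C_{i-1,j}^\alpha-C_{i,j-1}^\alpha+C_{i-1,j-1}^\alpha\big).$$
Then both
$$\sum_i\Big(\sum_j|\Delta_{ij}|^r\Big)^{1/r}\quad\text{and}\quad\Big(\sum_{i,j}|\Delta_{ij}|^\gamma\Big)^{1/\gamma}$$
are at most $O(\log^{\alpha+1}(2dM))\cdot\operatorname{tr}C_{MM}^\alpha$.

*Remark 1:* As $\alpha$ goes from 2 to $\infty$, the exponent $\gamma$ goes from 1 to the value $4/3$ in Littlewood's inequality for bilinear forms [15]. Theorem 4 shows that it cannot be lowered. The difficulty is that each $\Delta_{ij}$ involves the Hessian at a different matrix. Related maximal inequalities for powers along a single chain appear in [16] and [17, Lemma 2.3].

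### B. Storing the Map

The summary keeps the large terms of (2).

*Theorem 2:* Problem 1 has a deterministic summary of $\tilde O((N/n)\epsilon^{-1})$ bits in the regular cases. For $\alpha>2$ and any PSD kernel, $\tilde O((N/n)\epsilon^{-\gamma})$ bits suffice.

### C. Computing the Map

When mixed differences have one sign, a rectangle with a large mixed difference is visible from every rectangle containing it. Otherwise, cancellation can hide it, and Algorithm 1 uses monotonicity instead.

> **Algorithm 1** Approximation on One Box
>
> **Input:** A threshold $\tau$, and evaluations of $g$ with error at most $\tau/4$.
>
> **Regular cases:**
> 1. Approximate $g(\cdot,0)$ and $g(0,\cdot)$ by binary searches for the multiples of $\tau$.
> 2. Starting from the full rectangle, measure $\Delta_R$. If its absolute value exceeds $2\tau$, record it and visit each unvisited rectangle obtained by halving one side of $R$.
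> 3. Answer by (2), with unrecorded terms set to zero.
>
> **Other cases:**
> 1. Start from the full rectangle. On $R=(a,a']\times(b,b']$, measure $g(a',b+1)-g(a+1,b+1)$ and $g(a',b')-g(a',b+1)$.
> 2. If the first exceeds $2\tau$, halve the first side and recurse. Otherwise, if the second exceeds $2\tau$, halve the second side and recurse.
> 3. If neither does, answer the measured $g(a',b')$ throughout $R$.

*Theorem 3:* Let $\eta\le c\epsilon/\log^2N$. Algorithm 1 solves Problem 1 with $\tilde O((N/n)\epsilon^{-1})$ evaluations in the regular cases and $\tilde O((N/n)\epsilon^{-2})$ in all cases. If only windows of length exactly $n$ are required, $\tilde O((N/n)\epsilon^{-1})$ evaluations and bits always suffice.

*Remark 2:* For integer $\alpha$, Hutch++ [18] performs an evaluation, with high probability, using $\tilde O(1/\epsilon)$ matrix-vector products. For a Gaussian kernel, the whole map then takes $\tilde O(N/(n\epsilon^2))$ products with window matrices. We do not claim that this count is optimal. The algorithm is offline.

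## IV. Lower Bounds

Assume $N\ge c_0n$ and $c_0/n\le\epsilon\le1/c_0$, for a sufficiently large $c_0=c_0(\alpha)$. The bounds below allow shared randomness and require success probability only $2/3$ for each individual window. The Gaussian instances have any prescribed bandwidth and lie in a dimension depending only on $\alpha$.

*Theorem 4:* In the worst case, a summary requires

1) $\Omega((N/n)\epsilon^{-1})$ bits for the Gaussian kernel, even for the single length $n$;
2) $\Omega((N/n)\epsilon^{-\gamma})$ bits for the linear kernel in unrestricted dimension, if $\alpha>2$.

*Remark 3:* The second instance has $M$ distinct points, random correlations of size $M^{-1/2}$, and one eigenvalue of size $M^{1/\alpha}$. Through this eigenvalue, a typical random sign changes an entropy by about $M^{-3/2-1/\alpha}$. There are about $M^2$ signs, and this change exceeds $M^{-2}$ exactly when $\alpha>2$.

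The evaluation bound rests on the following converse to Lemma 1.

*Proposition 1:* Let $\alpha>2$. There are $\mu>0$ and two PSD matrices $G^\pm$ with unit diagonal, indexed by $\{u\}\cup Z\cup\{v\}$, that differ only in the $(u,v)$ and $(v,u)$ entries and satisfy, respectively,
$$F(Z\cup\{u,v\})-F(Z\cup\{u\})-F(Z\cup\{v\})+F(Z)=\pm\mu.$$
If $\alpha$ is not an integer, both can be Gaussian kernel matrices.

Thus, for $\alpha>1$, $F$ is supermodular on all Gaussian kernel matrices if and only if $\alpha\le2$ or $\alpha$ is an integer.

*Theorem 5:* Let $\eta\ge c_0/n$. In the worst case, Problem 1 requires

1) $\Omega((N/n)\epsilon^{-1})$ evaluations for the Gaussian kernel, even for the single length $n$;
2) $\Omega((N/n)\epsilon^{-2})$ evaluations for the linear kernel in unrestricted dimension if $\alpha>2$, and for the Gaussian kernel if $\alpha>2$ is not an integer.

*Remark 4:* Theorems 3 and 5 match when $c_0/n\le\eta\le c\epsilon/\log^2N$. Since $\gamma<4/3$, every nonregular case of Table I needs polynomially more evaluations than bits.

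## V. Conclusion

Up to order two, the entropy map costs no more than one entropy curve, apart from logarithmic factors. Above order two, general kernels have storage exponent $4\alpha/(3\alpha+2)$ and evaluation exponent 2. Gaussian kernels escape the larger evaluation cost exactly at the integers. These are asymptotic worst-case results, and no experiments are reported. The Gaussian storage exponent at noninteger $\alpha>2$ and the optimal matrix-vector complexity of the map are not determined here.

## Appendix

### A. Proof of Theorem 1

Write $\|\cdot\|_p$ for Schatten norms, and set $L=\log_2(2dM)$. For a scalar array, let $\|m\|_{1,\rho}=\sum_i(\sum_j|m_{ij}|^\rho)^{1/\rho}$. We use standard matrix analysis [19] and multilinear complex interpolation [20, Th. 4.4.1]. Schatten classes and mixed-norm spaces interpolate linearly in their reciprocal exponents.

For an array of matrices $X=(X_{ij})$, define
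$$[X]_p=\inf\Big\{\sum_\xi\|Z_\xi\|_p:\ X_{ij}=\sum_\xi\theta_\xi(i,j)Z_\xi,\ |\theta_\xi(i,j)|\le1\Big\},$$
where the $Z_\xi$ do not depend on $(i,j)$. This quantity is subadditive. Multiplying representations shows that it satisfies Hölder's inequality.

*Lemma 3:* If an array depends on one index only and $0\preceq Y_1\preceq\dots\preceq Y_M$, then $[Y]_p\le L\|Y_M\|_p$.

*Proof:* We use the dyadic device of Rademacher and Menshov. Put $Y_0=0$, and let $G_J=Y_t-Y_s$ for dyadic $J=(s,t]\subset(0,M]$. Each $Y_i$ is a sum of such matrices, with at most one of each of at most $L$ lengths.

For a fixed length, take independent random signs $\sigma_J$ and set $Z=\sum_J\sigma_JG_J$. Then $-Y_M\preceq Z\preceq Y_M$, so $\|Z\|_p\le\|Y_M\|_p$. The identity $G_J=\mathbb E[\sigma_JZ]$ gives the required representation. ∎

*Lemma 4:* Let $(P_i)$ and $(Q_j)$ each be a family of mutually orthogonal projections. Let $0\preceq T_{ij}\preceq\mathrm{Id}$ be increasing in each index, and let $p,q_1,q_2\in[2,\infty]$.

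1) If $1/q_1+1/q_2=1/2$, then
$$\Big(\sum_{i,j}\|P_iU_{ij}T_{ij}V_{ij}Q_j\|_2^2\Big)^{1/2}\le L[U]_{q_1}[V]_{q_2}.$$
2) If $1/p+1/q_1+1/q_2=1$ and $1/\rho=1/2+1/p$, then $m_{ij}=\operatorname{tr}(P_iU_{ij}T_{ij}V_{ij}Q_jX_{ij})$ satisfies
$$\|m\|_{1,\rho}\le L[U]_{q_1}[V]_{q_2}[X]_p.$$

*Proof:* Multiplying entries by scalars of modulus at most one does not increase either left side. By the triangle inequality, it suffices to treat constant complex matrices $U,V,X$ with their Schatten norms.

For 1), fix $i$ and apply Lemma 3 to the chain $j\mapsto T_{ij}$. This gives
$$\Big(\sum_j\|P_iUT_{ij}VQ_j\|_2^2\Big)^{1/2}\le L\|P_iU\|_2\|V\|_\infty.$$
Squaring and summing over $i$ proves the case $(q_1,q_2)=(2,\infty)$. Fixing $j$ instead proves the case $(\infty,2)$. Interpolation in $(U,V)$ gives the rest.

For 2) with $p=2$, use $|m_{ij}|\le\|P_iUT_{ij}VQ_j\|_2\|Q_jXP_i\|_2$, Cauchy–Schwarz, and 1).

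For $p=\infty$, we have $q_1=q_2=2$ and $|m_{ij}|\le\|P_iU\|_2\|VQ_jXP_i\|_2$. Therefore
$$\|m\|_{1,2}\le\|U\|_2\Big(\sum_{i,j}\|VQ_jXP_i\|_2^2\Big)^{1/2}\le\|U\|_2\|V\|_2\|X\|_\infty.$$

For $2<p<\infty$, put $\vartheta=2/p$ and define $\tilde q_k$ by $1/q_k=(1-\vartheta)/2+\vartheta/\tilde q_k$. The hypotheses give $1/\tilde q_k\ge0$ and $1/\tilde q_1+1/\tilde q_2=1/2$. Interpolating between the two cases just proved finishes the proof. ∎

*Proof of Theorem 1:* By continuity and scaling, assume $C_0\succ0$ and $\|C\|_\alpha=1$, where $C=C_{MM}$. At a matrix with spectral decomposition $B=\sum_k\lambda_k\Pi_k$, the Hessian of $\operatorname{tr}B^\alpha$ is
$$H_B(D,E)=\alpha\sum_{k,l}\psi(\lambda_k,\lambda_l)\operatorname{tr}(D\Pi_kE\Pi_l),\qquad\psi(x,y)=\frac{x^{\alpha-1}-y^{\alpha-1}}{x-y}. \tag{3}$$
Moreover,
$$\Delta_{ij}=\int_0^1\!\!\int_0^1H_{B_{ij}}(D_i,E_j)\,ds\,ds',\qquad B_{ij}=C_{i-1,j-1}+sD_i+s'E_j. \tag{4}$$
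It suffices to bound the integrand in $\|\cdot\|_{1,r}$ for fixed $s,s'$. The array $B$ increases in each index and satisfies $B_{ij}\preceq C$. It is a sum of two chains, so $[B]_\alpha\le2L$.

Let $\Phi=(D_1^{1/2},\dots,D_M^{1/2})$ and $\Psi=(E_1^{1/2},\dots,E_M^{1/2})$. With the block coordinate projections, $D_i=\Phi P_i\Phi^\top$ and $E_j=\Psi Q_j\Psi^\top$. Also $\|\Phi\|_{2\alpha},\|\Psi\|_{2\alpha}\le1$.

Put $h=\lceil\alpha/2\rceil-1\ge1$ and $\sigma=\alpha-1-2h\in(-1,1]$. Multiplication by $x-y$ verifies that
$$\psi(x,y)=\sum_{a=0}^{h-1}\big(x^{\alpha-2-a}y^a+x^ay^{\alpha-2-a}\big)+(xy)^h\frac{x^\sigma-y^\sigma}{x-y}. \tag{5}$$

*Monomial terms.* Up to transposition, these contribute $\operatorname{tr}(D_iB_{ij}^{\alpha-2-a}E_jB_{ij}^a)$ with $1\le a+1\le\alpha/2$. If $\sigma=1$, the last term of (5) also has this form, with $a=h$.

Write $\alpha-2-a=k_1+k_2+\theta$, where $0\le\theta<1$ and $k_1,k_2$ are nonnegative integers with $|k_1-k_2|\le1$. Apply Lemma 4, part 2, to
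$$U=\Phi^\top B^{k_1}C^{\theta/2},\quad T=C^{-\theta/2}B^\theta C^{-\theta/2},\quad V=C^{\theta/2}B^{k_2}\Psi,\quad X=\Psi^\top B^a\Phi,$$
with exponents
$$\frac1p=\frac{a+1}\alpha,\qquad\frac1{q_l}=\frac{2k_l+1+\theta}{2\alpha}.$$
The array $T$ is admissible because $x^\theta$ is operator monotone. The three reciprocals sum to one, and $2k_l+1+\theta\le\alpha-a$ gives $q_l\ge2$. Since $2\le p\le\alpha$, we have $\rho\le r$. By Hölder's inequality, each term has $\|\cdot\|_{1,r}$ at most $L(2L)^{k_1+k_2+a}=O(L^{\alpha-1})$.

*Remaining term.* For $|\sigma|<1$,
$$\frac{x^\sigma-y^\sigma}{x-y}=\frac{\sin\pi\sigma}{\pi}\int_0^\infty\frac{t^\sigma\,dt}{(x+t)(y+t)}.$$
With $w_t(x)=x/(x+t)$, the last term of (5) therefore contributes a constant times
$$\int_0^\infty t^\sigma\big\|P_i\Phi^\top B_{ij}^{h-1}w_t(B_{ij})\Psi Q_j\big\|_2^2\,dt. \tag{6}$$
The function $w_t$ is operator monotone. Put $G=w_t(C)$ and $1/q=1/2-h/\alpha=(1+\sigma)/(2\alpha)$. Apply Lemma 4, part 1, to
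$$U=\Phi^\top B^{h-1}G^{1/2},\quad T=G^{-1/2}w_t(B)G^{-1/2},\quad V=G^{1/2}\Psi,$$
with $1/q_2=1/(2\alpha)+1/(2q)$. The squared norms in (6) then sum to at most $(2L)^{2h}\|G\|_q^2$.

Since $q\ge\alpha$, we have $w_t(x)\le\min\{1,(x/t)^{\alpha/q},x/t\}$. Hence
$$\|G\|_q^2\le\min\{d^{(1+\sigma)/\alpha},\ t^{-1-\sigma},\ t^{-2}\}.$$
Splitting the integral at $d^{-1/\alpha}$ and 1 gives
$$\int_0^\infty t^\sigma\|G\|_q^2\,dt\le\frac1{1+\sigma}+\frac{\log d}{\alpha}+\frac1{1-\sigma}.$$
Thus (6) sums over $(i,j)$ to $O(L^{2h+1})$. As $2h<\alpha$, this proves $\|\Delta\|_{1,r}=O(L^{\alpha+1})$.

We finish as in Littlewood's argument. The same bound holds with $i$ and $j$ exchanged. By Minkowski's inequality, it therefore holds for $(\sum_i(\sum_j|\Delta_{ij}|)^r)^{1/r}$. Since $1/\gamma=(1+1/r)/2$, Hölder's inequality bounds the $\ell_\gamma$ norm by the geometric mean of this norm and $\|\Delta\|_{1,r}$. ∎

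### B. Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2:* Every window of length at least $n$ contains a multiple $t$ of $n$. Fix one of these $O(N/n)$ positions. We have
$$f(a,b)\le2^\alpha\big(f(a,0)+f(0,b)\big).$$
This follows from (1) and the triangle inequality if $\alpha>1$, and from Lemma 1 if $\alpha<1$.

Evaluations determine $f$ within a factor of two. For $\ell=0,1,\dots$, binary search with threshold $2^\ell$ finds $a_\ell$ such that $f(a_\ell,0)\le2^{\ell+1}$, and either $a_\ell=t$ or $f(a_\ell+1,0)\ge2^{\ell-1}$. Find $b_\ell$ in the same way. After $O(\log N)$ values of $\ell$, the range $[0,a_\ell]\times[0,b_\ell]$ contains all pairs.

On the $\ell$th range, $g=2^{-\ell-\alpha-2}f$ is at most one. Assign each nonempty window to the first range containing it. There $f\ge2^{\ell-2}$, so $g\ge2^{-\alpha-4}$. An additive error $c\epsilon$ in $g$ thus changes $S_\alpha$ by at most $\epsilon$. ∎

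*Proof of Theorem 2:* Put $\tau=c\epsilon/\log^2N$. Fix a box and a pair of dyadic side lengths.

In the regular cases, the mixed differences of this shape have one sign and telescope, so $\sum|\Delta_R|\le2$. For $\alpha>2$, let $D_i$ and $E_j$ be the sums of $\phi\phi^\top$ over the corresponding intervals, adding zero matrices as needed. Theorem 1 and (1) give $\sum|\Delta_R|^\gamma=\tilde O(1)$.

There are $O(\log^2N)$ shapes. The number of rectangles with $|\Delta_R|>\tau$ is therefore $\tilde O(\tau^{-1})$ or $\tilde O(\tau^{-\gamma})$, respectively. Store their positions, and their values to precision $\tau$. Store the two monotone edge functions as staircases with $O(1/\tau)$ steps. Then (2) recovers $g$ within $O(\tau\log^2N)$. ∎

### C. Proof of Theorem 3

*Proof:* Keep the same $\tau$. Since $g\le1$, the assumption on $\eta$ gives values of $g$ within $\tau/4$. The edge functions are found within $O(\tau)$ using $\tilde O(1/\tau)$ evaluations.

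In the regular cases, $|\Delta_R|$ increases with $R$. Every rectangle with $|\Delta_R|>3\tau$ is therefore reached and recorded, which proves correctness. Every recorded rectangle has $|\Delta_R|>\tau$, so there are $\tilde O(1/\tau)$ of them. Each causes at most four further visits.

In the other cases, monotonicity shows that $g$ varies by at most $6\tau$ on a final rectangle. To count rectangles, call a dyadic interval $J=(a,a']$ *active* if $g(a',b)-g(a,b)>\tau$ for some $b$. This increment equals $g(a',0)-g(a,0)$ plus terms $\Delta_{J\times J'}$, with at most one $J'$ of each length. The first bound of Theorem 1 gives
$$\sum_J\max_b\big(g(a',b)-g(a,b)\big)=\tilde O(1).$$
So there are $\tilde O(1/\tau)$ active intervals, and likewise in the second coordinate. Only active sides are halved. Each side of a visited rectangle thus belongs to a fixed family of $\tilde O(1/\tau)$ intervals, and there are $\tilde O(\tau^{-2})$ visits.

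For one length, visit only rectangles meeting the line $a+b=n$. This line meets at most $k+k'$ products formed from $k$ disjoint intervals and $k'$ disjoint intervals. Summing over shapes leaves $\tilde O(1/\tau)$ rectangles to visit and store. ∎

### D. Proof of Theorem 4

*Proof:* We use a standard consequence of Fano's inequality and the chain rule. Suppose the input is generated from a sequence of independent uniform bits. If $m$ of them can each be predicted with probability at least $0.6$ from the summary and the preceding bits, then the summary has $\Omega(m)$ bits.

*Part 1.* Start with the equality kernel, and divide the sequence into blocks of length $2n$. Fill as much as possible of the first $n/2$ positions of each block with slots of length $4R$. One half of each slot holds $R$ adjacent pairs of equal samples, and a bit chooses which half. There are no other coincidences.

Consider the window of length $n$ that starts at the midpoint of a slot. Its value of $F$ is $\Theta(n)$, depends only on that slot's bit, and changes by $|2^\alpha-2|R$ when the bit is flipped. For a suitable $R=\Theta(\epsilon n)$, the two entropies differ by at least $3\epsilon$. This encodes $\Omega(N/(n\epsilon))$ bits. Placing distinct samples far apart approximates the equality kernel arbitrarily well by a Gaussian kernel.

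*Part 2.* Let $M=\lfloor c\epsilon^{-\gamma/2}\rfloor\le n$. Let $W$ be a symmetric $M\times M$ matrix with zero diagonal and independent uniform entries $\pm s$ above it, where $s=1/(12\sqrt M)$. Put
$$G=(1-\rho)\mathrm{Id}+\rho\mathbf1\mathbf1^\top+W,\qquad\rho=M^{1/\alpha-1}.$$
A random symmetric sign matrix has norm at most $3\sqrt M$ with probability $1-o(1)$ [21]. On this event $\|W\|_\infty\le1/4$, and $G$ is the Gram matrix of $M$ unit vectors. Otherwise, use orthonormal vectors.

Repeat each vector $\lceil2n/M\rceil$ times consecutively. Uniform repetition does not change MBRE, and the resulting block has length at most $3n$.

Fix $i<j$ with $m=j-i+1\ge M/2$. The interval $I=[i,j]$ corresponds to a window of length at least $n$. Let $\lambda=\rho m=\Theta(M^{1/\alpha})$. On the event above, $G_I$ is within operator norm 2 of $\rho\mathbf1\mathbf1^\top$. Its top eigenvalue is therefore $(1+o(1))\lambda$, with a unit eigenvector within $o(1)$ of $\mathbf1/\sqrt m$. Its other eigenvalues lie in $[0,2]$. Hence
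$$\Big\|G_I^{\alpha-1}-\frac{\lambda^{\alpha-1}}m\mathbf1\mathbf1^\top\Big\|_2\le o(\lambda^{\alpha-1})+2^{\alpha-1}\sqrt m=o(\lambda^{\alpha-1}),$$
where the last step uses $\alpha>2$.

All but an $o(1)$ fraction of the entries of $G_I^{\alpha-1}$ are thus at least $\lambda^{\alpha-1}/(2m)=\Omega(M^{-1/\alpha})$. By permutation invariance, the $(i,j)$ entry has this property with probability $1-o(1)$.

Let $G_I^\pm$ be $G_I$ with $W_{ij}=W_{ji}$ set to $\pm s$. Both are PSD when $\|W\|_\infty\le1/4$. Conditioning on one sign at most doubles a failure probability, so the entry bound also holds for $G_I^-$ with probability $1-o(1)$. Convexity then gives
$$\operatorname{tr}(G_I^+)^\alpha-\operatorname{tr}(G_I^-)^\alpha\ge4\alpha s\big((G_I^-)^{\alpha-1}\big)_{ij}=\Omega(M^{-1/2-1/\alpha}).$$
Both traces are $O(M)$. The two entropies therefore differ by $\Omega(M^{-3/2-1/\alpha})=\Omega(M^{-2/\gamma})$, which exceeds $2\epsilon$ by the choice of $M$.

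Order the signs by increasing $j-i$. The preceding signs determine both matrices $G_I^\pm$, so the summary predicts $W_{ij}$ with probability at least $2/3-o(1)$. There are $\Omega(M^2)$ such signs per block. Taking $\Omega(N/n)$ independent, mutually orthogonal blocks completes the proof. ∎

### E. Proof of Proposition 1

*Proof:* Take unit feature vectors $u,z_1,\dots,z_k,v$. Suppose the $z_l$ have Gram matrix $\mathrm{Id}+E$ with $\|E\|_\infty<1$. Put
$$y=(\langle u,z_l\rangle)_l,\quad y'=(\langle v,z_l\rangle)_l,\quad p=\langle u,v\rangle,\quad C=\sum_lz_lz_l^\top.$$
Let $Z$ consist of $T$ copies of each $z_l$. Denote the mixed difference in the statement by $\mu_T(p)$, with all other inner products held fixed.

For $\alpha>2$, the function $\psi$ extends continuously to $[0,\infty)^2$. So (3) and (4) extend to singular matrices, and homogeneity gives
$$T^{2-\alpha}\mu_T(p)\to H_C(uu^\top,vv^\top)\qquad(T\to\infty).$$
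To compute the limit, use
$$\psi(x,x')=x^{\alpha-2}+x'^{\,\alpha-2}+xx'\,\frac{x^{\alpha-3}-x'^{\,\alpha-3}}{x-x'},$$
where the last term is zero if $xx'=0$. If $\Pi$ and $\Pi'$ are the spectral projections of $C$ and $\mathrm{Id}+E$ for an eigenvalue $\lambda>0$, then $\lambda\,u^\top\Pi v=y^\top\Pi'y'$. Expanding $x^{\alpha-3}$ at 1 yields
$$H_C(uu^\top,vv^\top)=\alpha(2ph_1+h_0),$$
$$h_1=\sum_{l\ge0}\beta_l\omega_l,\qquad h_0=\sum_{l,l'\ge0}\beta_{l+l'+1}\omega_l\omega_{l'},$$
where $\omega_l=y^\top E^ly'$ and the coefficients $\beta_l=\binom{\alpha-3}{l}$ are bounded.

It suffices to arrange that $h_1\ne0$ and that $p^*=-h_0/(2h_1)$ is interior to the realizable values of $p$. For large $T$, the continuous function $\mu_T$ then takes both signs on an interval around $p^*$. It therefore takes values $\pm\mu$ for some $\mu>0$.

For the linear kernel, choose $k=1$ and $y=y'=q$, with $q>0$ small. Then $h_1=q^2$ and $p^*=O(q^2)$. The Gram matrix is positive definite near $p^*$, as required.

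Now let $\alpha$ be a noninteger, and choose an odd $k>\alpha$. Then $\beta_{k-1}$ and $\beta_{2k-1}$ are nonzero and have opposite signs. Put $\delta=1/(2k+2)$. Take unit vectors $e_1,\dots,e_{k+1}$ with
$$\langle e_l,e_{l+1}\rangle=\delta,\qquad\langle e_1,e_{k+1}\rangle=-k\delta,$$
and all other inner products zero. They exist and are linearly independent, by diagonal dominance.

Let $x_0=0$ and $x_l=e_1+\dots+e_l$. Then $\|x_0-x_{k+1}\|^2=k+1$, and every other pair of distinct points satisfies
$$\|x_l-x_{l'}\|^2=|l-l'|+2\delta(|l-l'|-1).$$
Let $u,z_1,\dots,z_k,v$ be the features of $x_0,\dots,x_{k+1}$ for the kernel $q^{\|x-x'\|^2}$, and let $q\to0$.

The number $\omega_l$ sums the weights of walks from 0 to $k+1$ with $l+2$ steps and interior vertices in $\{1,\dots,k\}$. The walk $0,1,\dots,k+1$ has weight $q^{k+1}$. Every other walk has weight at most $q^{k+1+2\delta}$. Also $0\le\omega_l\le(kq)^{l+2}$, which controls the tails of the series. Consequently
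$$h_1=(\beta_{k-1}+o(1))q^{k+1},\qquad h_0=(\beta_{2k-1}+o(1))q^{2k+2}.$$
Thus $p^*$ is positive and equals $q^{k+1+o(1)}$.

The points are affinely independent. So $\|x_0-x_{k+1}\|^2$ can vary in a fixed neighborhood of $k+1$ while all other distances stay fixed. For small $q$, this realizes a neighborhood of $p^*$. Rescaling the points gives any prescribed bandwidth. ∎

### F. Proof of Theorem 5

*Proof:* Suppose a baseline input has $m$ modifications with two properties:

- each modification changes some required entropy by more than $2\epsilon$;
- for each window, at most two modifications change its entropy by more than $\eta$.

Let evaluations return the baseline value whenever this is permitted. For each modification, an algorithm run on the baseline must evaluate a distinguishing window with probability at least $1/3$. It therefore makes at least $m/6$ evaluations in expectation.

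For part 1, use single bit flips in the first construction of Appendix D. With the equality kernel, a flip affects only windows having an endpoint in its slot. The Gaussian approximation adds arbitrarily small errors.

For part 2, put $M=\lfloor c/\epsilon\rfloor$ and $R=2\lceil n/M\rceil$, and take $Z$ and $G^\pm$ from Proposition 1. A block has a left, a middle, and a right region, with $n$ isolated samples between consecutive regions. Each outer region has $2M$ slots of $R$ samples. Slots and their samples are numbered from the middle outward. The middle has $R$ consecutive rounds, and each round contains one copy of $Z$ for each of the $4M$ slots. The block has length $O(n)$, and we use $\Omega(N/n)$ blocks.

In the baseline, sample $k$ of a slot is correlated only with that slot's copy of $Z$ in round $k$. It plays the role of $u$ on the left and of $v$ on the right. Distinct components are orthogonal. Since components have bounded size, $F(I)=\Theta(|I|)$.

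A modification chooses a block and a pair $(i,j)\in\{1,\dots,M\}^2$. For each $k$, it detaches sample $k$ of the right slots $2j-1$ and $2j$ from their own copies of $Z$. It attaches them to the round-$k$ components of the left slots $2i-1$ and $2i$ as follows.

- For odd $k$, pair $2i-1$ with $2j-1$ and $2i$ with $2j$, forming two copies of $G^+$.
- For even $k$, pair $2i-1$ with $2j$ and $2i$ with $2j-1$, forming two copies of $G^-$.

The change in $F(I)$ is a sum over rounds. A round contained in $I$ contributes $\pm\mu$ for each new pair whose $u$ and $v$ both lie in $I$. A round disjoint from $I$ contributes zero, because $I$ then misses one of the outer regions. At most two rounds are cut by $I$, and they contribute $O(1)$.

The window extending exactly through slots $2i-1$ and $2j-1$ gains $\mu R/2$. Its entropy changes by $\Omega(1/M)\ge3\epsilon$.

Now suppose the left endpoint of $I$ is outside slots $2i-1,2i$, or its right endpoint is outside slots $2j-1,2j$. Then $I$ contains all or none of the affected samples on one side. If it contains none, no new pair is complete. If it contains all, the contributions alternate in sign along each slot on the other side. In both cases $F(I)$ changes by $O(1)$.

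Any nonzero change requires $I$ to meet both the middle and the right region, so $|I|\ge n$. The entropy of such a window therefore changes by $O(1/n)\le\eta/2$. Each window thus distinguishes at most one of the $\Omega((N/n)M^2)$ modifications.

For noninteger $\alpha$, realize the components by the Gaussian configurations of Proposition 1 and place them sufficiently far apart. This changes all entropies by arbitrarily little, so both properties persist. ∎
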